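\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}

\newcommand{\GT}{P_{\rm GT}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Regularization without a temperature: Performance inequalities for every ground truth and the price of tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Overfitting in the maximum likelihood method can be reduced by mixing the candidate models with Boltzmann weights. It has been proposed that the Nishimori temperature is the best one for every ground truth. This holds on average over the models, but not for an individual ground truth. We ask how closely any estimator can approach the best temperature in expected Kullback--Leibler divergence, using the same $N$ observations. For $M$ arbitrary models we construct an estimator, free of hyperparameters, that matches every temperature for every ground truth up to a remainder which vanishes once $N$ exceeds a power of $\ln M$. Competing with all mixtures would require $N$ of order $M$. If the ground truth is one of the models, or if the temperatures compared are at most the Nishimori temperature, we determine the best remainder including its constant: it is $(1+o(1))\min\{(\ln M)/N,\ln\ln M\}$. In these cases, for $N\ge\ln M$, tuning one temperature costs as much as learning the model itself.
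\end{abstract}

\maketitle

\section{Introduction}

A model fitted by maximum likelihood tends to follow the sample more closely than the distribution behind it. One remedy is to keep all the candidates and mix them. Let $\mathcal M=\{P_1,\dots,P_M\}$ be a set of densities on $\mathbb R^d$, and let $\xi_1,\dots,\xi_N$ be drawn independently from a ground truth $\GT$. With the empirical Kullback--Leibler (KL) divergence as the Hamiltonian, the Boltzmann mixture at inverse temperature $\beta$ is
\begin{equation}
\hat P_\beta^\xi=\sum_{j=1}^M w_jP_j\,,\qquad w_j\propto\prod_{i=1}^NP_j(\xi_i)^{\beta/N}\,.\label{eq_mix}
\end{equation}
It is the uniform mixture at $\beta=0$, the Bayesian prediction at $\beta=N$, and maximum likelihood in the limit $\beta=\infty$. The performance of an estimator $Q$ is its risk $R[Q]:=\av{D[\GT,Q^\xi]}$, where $D[P,Q]:=\int dx\,P\ln(P/Q)$ and $\av{\cdot}$ is the expectation over the data. We write $R_\beta$ for the risk of Eq.~(\ref{eq_mix}).

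Guided by the gauge theory of spin glasses~\cite{nishimori}, Ichiki~\cite{ichiki} proposed the performance inequality $R_N\le R_\beta$ for every $\beta$ and every $\GT$. It would make a search for the temperature unnecessary. The inequality is true after averaging $\GT$ uniformly over $\mathcal M$~\cite{aitchison}, but for an individual ground truth it fails already with two models. We therefore keep its quantifiers, and allow a different estimator and a remainder:
\begin{equation}
R[Q]\le R_\beta+\delta\qquad\text{for every $\GT$ and every $\beta\in[0,\infty]$}\,.\label{eq_goal}
\end{equation}
Both sides use the same $N$ observations. Let $\Delta(M,N)$ be the infimum of those $\delta$ for which every set of at most $M$ models admits such a $Q$. Define $\Delta_{\rm in}$ in the same way with the restriction $\GT\in\mathcal M$, and $\Delta_{\rm low}$ with the restriction to low temperatures $\beta\ge N$. Neither exceeds $\Delta$.

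We prove that, with a universal constant $C$ and for all $M,N\ge2$,
\begin{equation}
\Delta(M,N)\le C\sqrt{\ln N\,\ln(MN)}\left(\frac{\ln M}{N}\right)^{1/4}\,.\label{eq_main1}
\end{equation}
Nothing is assumed about the models or the ground truth. In particular, likelihood ratios may be unbounded and supports may differ. The remainder vanishes for $N\gg(\ln M)^3(\ln\ln M)^2$. We also prove that, as $M\to\infty$ and uniformly in $N\ge1$,
\begin{equation}
\Delta_{\rm in}(M,N),\ \Delta_{\rm low}(M,N)=(1+o(1))\min\left\{\frac{\ln M}{N},\,\ln\ln M\right\}\,.\label{eq_main2}
\end{equation}
The same formula holds for $\Delta$ when $N\le\ln M/\ln\ln M$. For larger $N$ our upper and lower bounds on $\Delta$ do not match. If likelihood ratios are bounded, we obtain the optimal order $(\ln M)/N$ for arbitrary ground truths and all $\beta$ above any fixed multiple of $N$.

Earlier guarantees use other benchmarks or stronger assumptions. The progressive mixture of Barron, Catoni and Yang~\cite{barron,catoni,yang} matches the best single model up to $(\ln M)/(N+1)$. H{\o}gsgaard, Rebeschini and Wegel~\cite{hrw} recently obtained this order for the Boltzmann mixture itself at high temperature, for bounded, Lipschitz and strongly convex losses. However, a well-tuned mixture can be far better than every single model. Competing with all mixtures would imply Eq.~(\ref{eq_goal}), but for unrestricted models the optimal remainder for that task is of order $M/N$, even when $\GT$ is a mixture~\cite{compton}. The family (\ref{eq_mix}) was analyzed by Hansen~\cite{hansen} for a Gaussian mean and for smooth models, and its dependence on $\beta/N$ is asymptotically weak under posterior concentration~\cite{mclatchie}. Methods that learn the temperature sequentially~\cite{grunwald,koolen} control losses accumulated over sample sizes. The usual bounds for validation~\cite{arlot} compare with estimators trained on part of the sample. Closest in spirit is the theorem of Bellec and Yang~\cite{bellec} that a ridge parameter can be tuned on the full sample at the cost of one degree of freedom. Equation~(\ref{eq_main2}) shows that a temperature can cost of order $\ln M$ degrees of freedom.

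The paper is organized as follows. Section~\ref{sec_sym} derives two inequalities from the permutation symmetry of the sample. Section~\ref{sec_ineq} proves Eq.~(\ref{eq_main1}) and the upper half of Eq.~(\ref{eq_main2}), and Section~\ref{sec_lower} proves the lower half. Section~\ref{sec_ex} gives two examples in which $\beta=N$ is not optimal. Section~\ref{sec_ext} treats bounded likelihood ratios by extending the model set. Section~\ref{sec_nishi} explains what the gauge argument does establish, and Section~\ref{sec_concl} states what remains open.

\section{Permutation symmetry in KL divergence}\label{sec_sym}

In this section we compare two estimators with the ground-state energy of the sample. It bounds the risk of the Boltzmann mixture from below and that of the progressive mixture from above.

We first fix conventions. The sequence $\xi_1,\xi_2,\dots$ is continued beyond $N$, and $\xi_{N+1}$ serves as a test point. We write $\eta:=\beta/N$ and $u_+:=\max\{u,0\}$, and $C$ denotes universal constants. If all likelihoods vanish with positive probability, Eq.~(\ref{eq_mix}) is undefined for $\beta>0$ and we set $R_\beta=\infty$. Our upper bounds increase with $M$, so we may take exactly $M\ge2$ models.

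Let $U$ be the uniform mixture, $\bar P:=\max_jP_j$, and $q_j:=P_j/\bar P\in[0,1]$, with $q_j:=1$ where $\bar P=0$. Every mixture is at most $\bar P\le MU$. If $D[\GT,U]=\infty$, then every $R_\beta$ is infinite and there is nothing to prove. Otherwise $D_0:=\int dx\,\GT\ln(\GT/\bar P)$ is finite, and we work with $L[Q]:=R[Q]-D_0$ and $L_\beta:=R_\beta-D_0$. For a probability vector $v$ put
\begin{equation}
\ell(v,x):=-\ln\sum_jv_jq_j(x)\ge0\,.
\end{equation}
Then $L_\beta=\av{\ell(w,\xi_{N+1})}$ and $L_0\le\ln M$. The ground-state energy per observation is
\begin{equation}
e_n:=\min_j\frac1n\sum_{i=1}^n\left[-\ln q_j(\xi_i)\right]\,.
\end{equation}
Since $e_{n+1}$ is at least the mean of the $n+1$ values of $e_n$ obtained by deleting one observation, $\av{e_n}$ is nondecreasing in $n$.

Let $0<\beta<\infty$ and $L_\beta<\infty$. Then, almost surely, some model is positive at all of $\xi_1,\dots,\xi_{N+1}$. Let $\rho_j\propto\prod_{i\le N+1}q_j(\xi_i)^\eta$, and let $w^{(i)}$ be the same probability vector with the $i$th factor omitted. We have $\rho_j=w_j^{(i)}q_j(\xi_i)^\eta/Y_i$, where $Y_i:=\sum_jw^{(i)}_jq_j(\xi_i)^\eta$. Nonnegativity of the KL divergence between $\rho$ and $w^{(i)}$ gives
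\begin{equation}
\ln Y_i\le\eta\sum_j\rho_j\ln q_j(\xi_i)\,.
\end{equation}
Moreover, $\sum_jw_j^{(i)}q_j(\xi_i)\le Y_i^{1/\max\{\eta,1\}}$, by Jensen's inequality if $\eta\ge1$ and by $q_j\le q_j^\eta$ if $\eta\le1$. Averaging over $i$, we obtain
\begin{equation}
\frac1{N+1}\sum_{i=1}^{N+1}\ell(w^{(i)},\xi_i)\ge\min\{\eta,1\}\,e_{N+1}\,.
\end{equation}
This holds sample by sample, so it extends to $\beta=\infty$ by a limit. By permutation symmetry, every term on the left has the distribution of $\ell(w,\xi_{N+1})$. Jensen's inequality now gives, for every $T\ge0$,
\begin{equation}
\av{\left(\ell(w,\xi_{N+1})-T\right)_+}\ge\av{\left(\min\{\eta,1\}\,e_{N+1}-T\right)_+}\,.\label{eq_cavity}
\end{equation}
In particular, $L_\beta\ge\min\{\eta,1\}\av{e_{N+1}}$. The comparison of $\rho$ with $w^{(i)}$ is also the starting point of Ref.~\cite{hrw}, where it bounds the risk in the opposite direction.

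The second inequality is known~\cite{barron,catoni,yang}, and we recall its proof. Take a countable family of mixtures $F_k$ with prior probabilities $\pi_k$. Let $Q_i$ be the average of the $F_k$ with weights proportional to $\pi_k\prod_{s\le i}F_k(\xi_s)$, or $U$ if these all vanish. The progressive mixture on $n$ observations is $Q:=(n+1)^{-1}\sum_{i=0}^nQ_i$. By convexity, $L[Q]$ is at most the mean of the $L[Q_i]$, and $\xi_{i+1}$ may serve as the test point of $Q_i$. The product $\prod_{i=0}^nQ_i(\xi_{i+1})$ telescopes to $\sum_k\pi_k\prod_{i\le n+1}F_k(\xi_i)$ whenever this sum is positive. Keeping one term of the sum, we find
\begin{equation}
L[Q]\le\frac1{n+1}\av{\inf_k\left\{\ln\frac1{\pi_k}-\sum_{i=1}^{n+1}\ln\frac{F_k(\xi_i)}{\bar P(\xi_i)}\right\}}\,.\label{eq_pm}
\end{equation}

\section{Performance inequality}\label{sec_ineq}

We first prove the upper half of Eq.~(\ref{eq_main2}). We then turn to high temperatures, which are the main difficulty in Eq.~(\ref{eq_main1}).

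\subsection{Low temperatures and small samples}

Let $Q_{\rm PM}^{(n)}$ be the progressive mixture of $P_1,\dots,P_M$ with the uniform prior, built on the first $n\le N$ observations. Equations~(\ref{eq_pm}) and (\ref{eq_cavity}), with the monotonicity of $\av{e_n}$, give for every ground truth
\begin{equation}
L[Q_{\rm PM}^{(n)}]\le\av{e_{n+1}}+\frac{\ln M}{n+1}\le L_\beta+\frac{\ln M}{n+1}\qquad(N\le\beta\le\infty)\,.\label{eq_low}
\end{equation}
If $\GT\in\mathcal M$, then $\av{e_{n+1}}\le-D_0\le L_\beta$, so Eq.~(\ref{eq_low}) holds for all $\beta\ge0$. This special case is the classical risk bound.

For small samples we borrow the rank weights used in universal coding of monotone distributions~\cite{elias,rissanen}. List the models in order of decreasing likelihood. At any temperature the $j$th model has Boltzmann weight at most $1/j$. Give it the weight $1/(jH_M)$ instead, where $H_M:=\sum_{j\le M}1/j\le1+\ln M$. The resulting density is at least $\hat P_\beta^\xi/H_M$ everywhere, for every $\beta$. Hence
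\begin{equation}
\Delta\le\ln(1+\ln M)\,,\qquad\Delta_{\rm in},\ \Delta_{\rm low}\le\min\left\{\frac{\ln M}{N+1},\,\ln(1+\ln M)\right\}\,.\label{eq_upper}
\end{equation}

\subsection{Removal of observations}

We now show that a high-temperature mixture on $N$ observations can be imitated with only $N-K$ of them. The remaining $K$ will then be free to choose the temperature. Put
\begin{equation}
T:=\ln(MN)\,,\qquad\varepsilon:=\sqrt{T\ln N}\left(\frac{\ln M}N\right)^{1/4}\,,\qquad K:=\left\lceil\frac{\ln N}{\varepsilon}\right\rceil\,,\qquad n:=N-K\,.
\end{equation}
If $N<16$ or $\ln M>N$, then $\ln(1+\ln M)\le\sqrt{\ln M}\le C\varepsilon$. If $\ln M\le N$ and $\varepsilon>\ln N$, then $\ln(1+\ln M)\le2\varepsilon$. In these cases Eq.~(\ref{eq_main1}) follows from Eq.~(\ref{eq_upper}). We thus assume $N\ge16$, $\ln M\le N$ and $\varepsilon\le\ln N$. Then
\begin{equation}
K\le\frac{2\ln N}\varepsilon\,,\qquad K\le\left(\frac N{\ln2}\right)^{1/4}+1\le\sqrt N\le\frac N4\,.\label{eq_K}
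\end{equation}

For $0<\eta\le1$ we replace the $K$ missing likelihood factors by a power mean of order $1/T$, in which each missing value is given its largest possible size. Define
\begin{equation}
g_{ij}:=q_j(\xi_i)^{\eta/T}\,,\qquad\bar g_j:=\frac1N\Big(K+\sum_{i=1}^ng_{ij}\Big)\,,\qquad h_j:=\prod_{i=1}^ng_{ij}^T\,,\qquad a_j:=\bar g_j^{\,KT}h_j\,,\label{eq_a}
\end{equation}
and put $\tilde Z:=M^{-1}\sum_ja_j$ and $\tilde w_j:=a_j/(M\tilde Z)$. The quantities $a_j$, $\tilde Z$ and $\tilde w$ depend only on the first $n$ observations. We also introduce the truncated loss
\begin{equation}
r(v):=-\int dx\,\GT(x)\ln\sum_jv_jc_j(x)\in[0,T]\,,\qquad c_j(x):=\max\{q_j(x),e^{-T}\}\,.
\end{equation}
The claim of this subsection is that, if $0<\beta\le N$ and $L_\beta<\infty$, then
\begin{equation}
\av{r(\tilde w)}\le L_\beta+C\varepsilon\,.\label{eq_remove}
\end{equation}

We begin with the samples for which $\tilde Z$ is very small. The inequality of arithmetic and geometric means gives $h_j\le\bar g_j^{NT}$. Since $K\le N/4$,
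\begin{equation}
h_j^{5/4}\le a_j\le h_j\le\bar g_j^{NT}\le1\,.\label{eq_amgm}
\end{equation}
We have $\max_jh_j\ge\exp[-\eta(N+1)e_{N+1}]$ and $\frac54(N+1)\le\frac43N$, and therefore
\begin{equation}
0\le-\ln\tilde Z\le\ln M+\tfrac43N\eta\,e_{N+1}\,.\label{eq_Z}
\end{equation}
Let $G$ be the event $-\ln\tilde Z\le5NT$. Outside $G$, Eq.~(\ref{eq_Z}) forces $\eta e_{N+1}>3T$. Since $-\ln\sum_jw_jc_j(x)\le\min\{\ell(w,x),T\}$, Eq.~(\ref{eq_cavity}) yields
\begin{equation}
\av{r(w)}\le L_\beta-\av{\left(\ell(w,\xi_{N+1})-T\right)_+}\le L_\beta-2T\Pr(G^c)\,.\label{eq_slack}
\end{equation}
The last term will pay for everything that happens outside $G$.

Next we compare $w$ with $\tilde w$. Put
\begin{equation}
z_j:=\bar g_j^{\,-K}\prod_{i=n+1}^Ng_{ij}\,,\qquad\zeta:=\Big(\sum_j\tilde w_jz_j^T\Big)^{1/T}\,,
\end{equation}
so that $w_j=\tilde w_j(z_j/\zeta)^T$. For any positive numbers $c_j$, Jensen's inequality for the probability vector proportional to $\tilde w_jc_j$ gives
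\begin{equation}
\frac{\sum_jw_jc_jz_j}{\sum_jw_jc_j}=\zeta\,\frac{\sum_j\tilde w_jc_j(z_j/\zeta)^{T+1}}{\sum_j\tilde w_jc_j(z_j/\zeta)^T}\ge\zeta\left(\frac{\sum_jw_jc_j}{\sum_j\tilde w_jc_j}\right)^{1/T}\,.\label{eq_holder}
\end{equation}
Let $[\,\cdot\,]_{\rm perm}$ denote the average over all orderings of $\xi_1,\dots,\xi_N$. Maclaurin's inequality~\cite{hlp} states that the mean of all products of $K$ out of $N$ nonnegative numbers is at most the $K$th power of their arithmetic mean. In every ordering $\bar g_j\ge N^{-1}\sum_{i\le N}g_{ij}$. Hence $[z_j]_{\rm perm}\le1$. Since $w$ does not depend on the ordering, the left side of Eq.~(\ref{eq_holder}) has permutation average at most one.

The choice $c_j=1$ gives $[\zeta]_{\rm perm}\le1$. For the choice $c_j=c_j(x)$ we use $u^{1/T}\ge1+T^{-1}\ln u$ and integrate over $x$ against $\GT$, which gives
\begin{equation}
\big[\zeta\,\big(T+r(\tilde w)-r(w)\big)\big]_{\rm perm}\le T\,.
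\end{equation}
As $r(w)$ is nonnegative and does not depend on the ordering, $[\zeta r(w)]_{\rm perm}\le r(w)$. Taking expectations, we obtain
\begin{equation}
\av{\bar\zeta\,\big(T+r(\tilde w)\big)}\le T+\av{r(w)}\,,\label{eq_weighted}
\end{equation}
where $\bar\zeta\ge0$ is the conditional expectation of $\zeta$ given the first $n$ observations.

It remains to show that $\bar\zeta$ is not much smaller than one on $G$. Let $u_j:=\av{g_{1j}}$ and $\Gamma:=\max_j(\bar g_j-u_j)_+$. Since $T\ge1$, we have $\zeta\ge\sum_j\tilde w_jz_j$. The last $K$ observations are independent of the first $n$, so
\begin{equation}
1-\bar\zeta\le\sum_j\tilde w_j\left[1-(u_j/\bar g_j)^K\right]\le K\Gamma\sum_j\frac{\tilde w_j}{\bar g_j}\,.
\end{equation}
By Eq.~(\ref{eq_amgm}) and concavity, with sums restricted to $a_j>0$,
\begin{equation}
\sum_j\frac{\tilde w_j}{\bar g_j}\le\sum_j\tilde w_ja_j^{-1/(NT)}\le\Big(\sum_j\frac{\tilde w_j}{a_j}\Big)^{1/(NT)}\le\tilde Z^{-1/(NT)}\,.
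\end{equation}
Thus $1-\bar\zeta\le e^5K\Gamma$ on $G$. Furthermore, $\bar g_j-u_j\le K/N+(n^{-1}\sum_{i\le n}g_{ij}-u_j)_+$. Hoeffding's lemma and the bound on the expected maximum of sub-Gaussian variables~\cite{blm} give
\begin{equation}
\av\Gamma\le\frac KN+\sqrt{\frac{\ln(M+1)}{2n}}\le C\sqrt{\frac{\ln M}N}\,.
\end{equation}
We add $\av{(1-\bar\zeta)(T+r(\tilde w))}$ to both sides of Eq.~(\ref{eq_weighted}), and use $T+r(\tilde w)\le2T$ and Eq.~(\ref{eq_slack}):
\begin{equation}
\av{r(\tilde w)}\le\av{r(w)}+2T\Pr(G^c)+2e^5TK\av\Gamma\le L_\beta+CKT\sqrt{\frac{\ln M}N}\,.
\end{equation}
By Eq.~(\ref{eq_K}), $KT\sqrt{(\ln M)/N}=K\varepsilon^2/\ln N\le2\varepsilon$. This proves Eq.~(\ref{eq_remove}).

\subsection{Removal of the temperature}

Since the energies are unbounded, the relevant range of temperatures is not known in advance. We discretize the free energy instead. For $k=0,1,2,\dots$ let $I_k$ be the set of $\eta\in(0,1]$ with $k\le-N\ln\tilde Z(\eta)<k+1$. If $I_k$ is empty, put $F_k:=U$. Otherwise put
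\begin{equation}
F_k:=\frac N{N+1}\sum_j\left(\frac{a_j^{(k)}}{\sum_la_l^{(k)}}+\frac1{MN}\right)P_j\,,\qquad a_j^{(k)}:=\sup_{\eta\in I_k}a_j(\eta)\,.
\end{equation}
Every $a_j(\eta)$ is nonincreasing, so the $M$ suprema are approached along a common sequence in $I_k$, and $\sum_la_l^{(k)}\le Me^{-k/N}$. For $\eta\in I_k$ it follows that $a_j^{(k)}/\sum_la_l^{(k)}\ge e^{-1/N}\tilde w_j(\eta)$. Together with $\sum_jq_j\ge1$, this gives
\begin{equation}
F_k(x)\ge e^{-2/N}\bar P(x)\sum_j\tilde w_j(\eta)c_j(x)\qquad(\eta\in I_k)\,.\label{eq_cover}
\end{equation}

The estimator $Q$ is defined as follows. From the first $n$ observations, form the family $U,Q^{(n)}_{\rm PM},F_0,F_1,\dots$. Give the first two members prior probability $1/3$ each, and give $F_k$ prior probability $1/[3(k+1)(k+2)]$. Let $Q$ be the progressive mixture of this family on the last $K$ observations. It depends only on $\mathcal M$ and the data.

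Conditionally on the first $n$ observations, Eq.~(\ref{eq_pm}) shows that the loss of $Q$ exceeds that of a member with prior $\pi$ by at most $K^{-1}\ln(1/\pi)$. Fix $\GT$ and $\beta$, and recall that $K^{-1}\le\varepsilon/\ln N$. There are three cases.

If $\beta\ge N$, we compare with $Q_{\rm PM}^{(n)}$. By Eq.~(\ref{eq_low}), $L[Q]-L_\beta\le(\ln M)/(n+1)+(\ln3)/K\le C\varepsilon$, because $(\ln M)/N\le1$.

If $\beta=0$ or $L_\beta>\ln M$, we compare with $U$. Since $L_0\le L_\beta$, we have $L[Q]-L_\beta\le(\ln3)/K\le C\varepsilon$.

Otherwise $0<\eta<1$ and $L_\beta\le\ln M\le N$. We compare with $F_k$ for $k=\lfloor-N\ln\tilde Z(\eta)\rfloor$. Equation~(\ref{eq_cavity}) gives $\eta\av{e_{N+1}}\le N$, so $\av k\le2N^3$ by Eq.~(\ref{eq_Z}). Equation~(\ref{eq_cover}), Jensen's inequality and Eq.~(\ref{eq_remove}) then yield
\begin{equation}
L[Q]\le\av{r(\tilde w)}+\frac2N+\frac{\ln3+2\ln(2N^3+2)}K\le L_\beta+C\varepsilon\,.
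\end{equation}
Therefore $R[Q]\le R_\beta+C\varepsilon$ for every ground truth and every temperature, which is Eq.~(\ref{eq_main1}).

\section{Limit of performance}\label{sec_lower}

In this section we prove the lower half of Eq.~(\ref{eq_main2}). We use only ground truths in $\mathcal M$ and only $\beta\ge N$, so one construction serves for both $\Delta_{\rm in}$ and $\Delta_{\rm low}$. The models are divided into many groups, and each group is favored by its own temperature. The data almost identify the ground truth within its group, but they do not reveal the group. We take $d=1$; further coordinates can be given a fixed density.

Let $M$ be large and $\nu:=1/\ln\ln M$. Suppose that we have positive integers $m_k,s_k$ and exponents $\eta_k>0$, for $k=1,\dots,J$, such that
\begin{equation}
\sum_km_ks_k\le M\,,\qquad\min_k\ln m_k=(1-o(1))\ln M\,,\qquad\sum_l\frac{s_lm_l^{\eta_k}}{s_km_k^{\eta_k}}\le8\quad\text{for all }k\,,\label{eq_cond}
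\end{equation}
and such that $\kappa:=(J-1)\nu\to\infty$. They will be chosen at the end, independently of $N$. Define
\begin{equation}
\theta_k:=e^{-t_k}\,,\qquad t_k:=\frac1N\ln\frac{m_k}\nu=(1+o(1))\frac{\ln M}N\,.
\end{equation}
Choose sets $A_{ki}\subset[0,1]$, for $k\le J$ and $i\le m_k$, that are independent events under the uniform distribution, with $A_{ki}$ of measure $\theta_k$. Let $p_{ki}$ be the uniform density on $A_{ki}$. The model set contains $s_k$ copies of each $p_{ki}$.

The copies can be made distinct. Keep one of them, and multiply the others by different functions with values in $[1-\tau,1+\tau]$ that preserve normalization. For finite $\beta$ this changes $\hat P_\beta^\xi$ by a factor that tends uniformly to one as $\tau\to0$. It therefore suffices to compute with exact copies.

Let $\GT=p_{ki}$, and say that a set survives if it contains all $N$ observations. The set $A_{ki}$ always survives. Every other $A_{lj}$ survives independently, with probability $\theta_l^N=\nu/m_l$. The likelihood of $p_{lj}$ is $m_l/\nu$ if its set survives, and zero otherwise.

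We first bound $R_\beta$ at $\beta=\eta_kN$. For $(l,j)\ne(k,i)$, let $W_{lj}$ be the total weight of the copies of $p_{lj}$ divided by that of the copies of $p_{ki}$. It equals $s_lm_l^{\eta_k}/(s_km_k^{\eta_k})$ on survival and vanishes otherwise. By Eq.~(\ref{eq_cond}), $\sum\av{W_{lj}}\le8\nu$. For $x\in A_{ki}$, the inequality $\ln(u/v)\le u-v$ for $u\ge v\ge1$ gives
\begin{equation}
\ln\frac{p_{ki}(x)}{\hat P_\beta^\xi(x)}\le\ln\frac{1+\sum W_{lj}}{1+\sum W_{lj}\min\{1,p_{lj}(x)/p_{ki}(x)\}}\le\sum W_{lj}\left(1-\frac{p_{lj}(x)}{p_{ki}(x)}\right)_+\,.\label{eq_oracle0}
\end{equation}
The last factor has mean $1-\min\{\theta_k,\theta_l\}$ under $p_{ki}$. Hence
\begin{equation}
R_{\eta_kN}\le8\nu\min\{\max_lt_l,\,1\}\,.\label{eq_oracle}
\end{equation}

We next bound the risk of an arbitrary estimator from below. Draw the ground truth $p_{ki}$ with probability $1/(Jm_k)$. The average risk is minimized by the posterior mean $Q_*$~\cite{aitchison}, because any other $Q$ adds the average of $D[Q_*,Q]\ge0$. Prior times likelihood is the same for all surviving sets, so $Q_*$ is the arithmetic mean of the surviving densities. Let $S$ be their number. Under $p_{ki}$, the variable $S-1$ is a sum of independent Bernoulli variables with total mean at least $\kappa$. Thus
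\begin{equation}
\av{1/S}=\int_0^1du\,\av{(1-u)^{S-1}}\le\int_0^1du\,e^{-\kappa u}\le1/\kappa\,.
\end{equation}
Every other $p_{lj}$ gives probability $\theta_k$ to $A_{ki}$, so $Q_*$ gives it probability $\theta_k+(1-\theta_k)/S$. Jensen's inequality yields
\begin{equation}
R[Q_*]\ge-\ln\av{\int_{A_{ki}}dx\,Q_*(x)}\ge\Phi(t_k)\,,\qquad\Phi(t):=-\ln\left[\kappa^{-1}+(1-\kappa^{-1})e^{-t}\right]\,.
\end{equation}
The function $\Phi$ is increasing and concave, with $\Phi(0)=0$ and $\Phi(\ln\kappa)\ge\ln\kappa-\ln2$. Therefore
\begin{equation}
R[Q_*]\ge\left(1-\frac{\ln2}{\ln\kappa}\right)\min\{t_k,\ln\kappa\}\,.\label{eq_bayes}
\end{equation}
We subtract Eq.~(\ref{eq_oracle}) and average over the prior. For every estimator $Q$ there is then a ground truth $p_{ki}\in\mathcal M$ with
\begin{equation}
R[Q]-R_{\eta_kN}\ge(1-o(1))\min\left\{\frac{\ln M}N,\,\ln\kappa\right\}\,,\label{eq_lower}
\end{equation}
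where $o(1)$ does not depend on $N$.

It remains to satisfy Eq.~(\ref{eq_cond}). Take
\begin{equation}
J=\lfloor\nu\ln M\rfloor\,,\qquad m_k=\lfloor M/4^J\rfloor\,2^J(1-2^{-k})\,,\qquad s_k=2^{J-k}\,,\qquad\eta_k=2^k\,.
\end{equation}
The first condition is immediate, and the second holds because $J=o(\ln M)$. Since $(1-2^{-k})^{2^k}\ge1/4$, the sum in the third is at most $4\sum_{u\in\mathbb Z}2^u\exp(-2^u)<8$. All $\eta_k$ exceed one, and $\ln\kappa=(1+o(1))\ln\ln M$. Equations~(\ref{eq_lower}) and (\ref{eq_upper}) now prove Eq.~(\ref{eq_main2}), and also the same formula for $\Delta$ when $N\le\ln M/\ln\ln M$.

The obstruction does not depend on extreme temperatures. Fix any window $[\eta_0,\eta_0+\gamma]$ with $\eta_0\ge0$ and $\gamma>0$. Put $J=\lfloor\nu\sqrt{\ln M}\rfloor$, $\alpha=\lceil2J/\gamma\rceil$, and
\begin{equation}
m_k=m\,2^{\alpha k}\,,\qquad s_k=\left\lceil2^{\alpha\eta_0(J-k)+J^2-k^2}\right\rceil\,,\qquad\eta_k=\eta_0+2k/\alpha\,,\label{eq_window}
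\end{equation}
where $m$ is the largest integer allowed by the first condition in Eq.~(\ref{eq_cond}). The second condition holds because $\ln(M/m)=O((1+\eta_0)J^2)=o(\ln M)$. The sum in the third is at most $2\sum_l2^{-(l-k)^2}<8$. Thus, for $N\ge\ln M$, the full remainder $(1-o(1))(\ln M)/N$ is needed even to compete with $\beta/N$ in an arbitrarily narrow fixed window, such as $[0.99,1.01]$.

Finally, the right side of Eq.~(\ref{eq_oracle}) is of smaller order than that of Eq.~(\ref{eq_bayes}). These lower bounds therefore persist if $R_\beta$ in Eq.~(\ref{eq_goal}) is multiplied by any fixed constant.

\section{Simple examples}\label{sec_ex}

Two models suffice to show that the best temperature can lie on either side of the Nishimori temperature.

Let $P_1$ and $P_2$ be uniform on $[0,1]$ and $[0,2]$, and let $\GT=P_1$. For every sample, $w_2=1/(1+2^\beta)$. Hence
\begin{equation}
R_\beta=-\ln\left[1-\frac1{2(1+2^\beta)}\right]\,,
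\end{equation}
which is strictly decreasing. Every $\beta>N$ is better than $\beta=N$, although $\GT\in\mathcal M$.

Next take the normal densities $P_\pm$ with unit variance and means $\pm a$, $a>0$, as in Ref.~\cite{ichiki}, and let $\GT=(P_++P_-)/2$. Then $R_0=0$, whereas $R_N>0$ because the two weights are almost surely unequal. Both single models stay at a fixed positive divergence from $\GT$. Thus a guarantee relative to the best single model does not imply Eq.~(\ref{eq_goal}) with a vanishing remainder.

\section{Extension of model set}\label{sec_ext}

In this section we assume that $P_j\le bP_l$ for all $j,l$ and some $b<\infty$. The ground truth remains arbitrary. Extend the model set to all averages $k^{-1}(P_{j_1}+\dots+P_{j_k})$ with $k\ge1$, and give the sequence $(j_1,\dots,j_k)$ prior probability $(2M)^{-k}$. Let $Q$ be the progressive mixture of this family on $N$ observations. It uses neither $b$ nor a temperature. We show that
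\begin{equation}
R[Q]\le R_\beta+\left\lceil\frac{b^2N}{\min\{\beta,N\}}\right\rceil\frac{\ln(2M)}{N+1}\qquad\text{for every $\GT$ and every $\beta>0$}\,.\label{eq_bounded}
\end{equation}
Approximating a mixture by a random average is Maurey's argument~\cite{pisier}. It is standard in aggregation~\cite{tsybakov}, and posteriors on such averages are studied in Ref.~\cite{pro}. The point here is that the approximation error is paid for by the overfitting of the Boltzmann mixture, so $k$ need not grow with $N$.

For $\beta\ge N$, use $k=1$ as in Eq.~(\ref{eq_low}). For $0<\eta<1$, take $\rho$ and $w^{(i)}$ from Section~\ref{sec_sym} and fix $i\le N+1$. Under $\rho$, the numbers $y_j:=P_j(\xi_i)/\sum_l\rho_lP_l(\xi_i)$ have mean one and some variance $V$. They lie in $[y_*,by_*]$, where $y_*:=\min_jy_j\in[1/b,1]$. Bernoulli's inequality gives $(1-y)(y^{-\eta}-1)\ge\eta(1-y)^2/\max\{1,y\}$. Since $w_j^{(i)}\propto\rho_jy_j^{-\eta}$,
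\begin{equation}
-\ln\sum_jw_j^{(i)}y_j\ge1-\sum_jw_j^{(i)}y_j=\frac{\sum_j\rho_j(1-y_j)(y_j^{-\eta}-1)}{\sum_j\rho_jy_j^{-\eta}}\ge\frac{\eta V/(by_*)}{1/y_*}=\frac{\eta V}b\,.
\end{equation}
Now draw $j_1,\dots,j_k$ independently from $\rho$, with $k=\lceil b^2/\eta\rceil$. The average $\bar y$ of $y_{j_1},\dots,y_{j_k}$ has mean one and variance $V/k$, and $\bar y\ge1/b$. From $-\ln\bar y\le(1-\bar y)+(1-\bar y)^2/\bar y$, the mean of $-\ln\bar y$ is at most $bV/k\le\eta V/b$. So the mean loss of the random average at $\xi_i$ is at most $\ell(w^{(i)},\xi_i)$. The same draw serves for every $i$. Hence some sequence of length $k$ has total loss at most $\sum_{i\le N+1}\ell(w^{(i)},\xi_i)$, and Eq.~(\ref{eq_pm}) gives Eq.~(\ref{eq_bounded}).

For $\beta$ above a fixed multiple of $N$, the remainder in Eq.~(\ref{eq_bounded}) is of order $(\ln M)/N$. This order is optimal already for $b=3$, when $M$ is large and $N\ge2\ln M$. To see this, use Eq.~(\ref{eq_window}) with $\gamma=1$ and $\eta_0=\ln\ln M$. Equation~(\ref{eq_cond}) still holds because $\eta_0J^2=o(\ln M)$, and $\theta_k\ge1/2$. Keep the ground truths $p_{ki}$, but replace the models by the densities $p'_{ki}$ equal to $\theta_k^{-1/2}$ on $A_{ki}$ and to $(1+\sqrt{\theta_k})^{-1}$ on the rest of $[0,1]$. Their ratios are at most $2\sqrt2<3$.

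At $\beta=2\eta_kN$, surviving sets have the same relative weights as before. Each observation outside $A_{lj}$ multiplies its weight by at most $4^{-\eta_0}=o(1/\ln M)$. In the bound on $\av{W_{lj}}$, the factor $\theta_l^N$ is therefore replaced by $[\theta_l+(1-\theta_l)4^{-\eta_0}]^N=(1+o(1))\theta_l^N$. Equation~(\ref{eq_oracle0}) holds with $p'$ in place of $p$, and its last factor has mean at most $1-\min\{\theta_k,\theta_l\}$ under $p_{ki}$. Since $D[p_{ki},p'_{ki}]=t_k/2$, we get $R_\beta\le(\frac12+o(1))(\ln M)/N$. Equation~(\ref{eq_bayes}) is unchanged, so every estimator needs a remainder of at least $(\frac12-o(1))(\ln M)/N$.

\section{Relation to Nishimori condition}\label{sec_nishi}

The gauge transformation of Ref.~\cite{ichiki} is a change of variables applied to the ground truth and to all the models at once. It preserves $R_\beta$, but it replaces $\mathcal M$ by its image. The derivation of $R_N\le R_\beta$ there averages over transformations that carry $\GT$ to each member of $\mathcal M$, while the set defining the estimator is held fixed. This step is justified when the transformations preserve $\mathcal M$, but not in general.

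The remainder of that derivation proves the inequality for the risk averaged over $\GT\in\mathcal M$, which is the Bayes optimality of $\hat P_N^\xi$~\cite{aitchison}. If a group of transformations permutes $\mathcal M$ transitively and $\GT\in\mathcal M$, all terms of this average are equal, and $R_N\le R_\beta$ does hold. This is the mechanism behind best invariant prediction~\cite{murray,liang}. Without such a symmetry, Section~\ref{sec_lower} shows that the remainder cannot in general be removed by any choice of estimator.

\section{Conclusion}

The search for a temperature can be avoided for every finite model set and every ground truth, at the cost given in Eq.~(\ref{eq_main1}). A sample size polynomial in $\ln M$ is both sufficient and necessary to make this cost small. For a correct model set, and for low temperatures with an arbitrary ground truth, Eq.~(\ref{eq_main2}) gives the cost exactly to first order.

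We have not determined $\Delta(M,N)$ for large $N$. With an arbitrary ground truth, unbounded likelihood ratios and high temperatures all allowed, our bounds are of order $N^{-1}$ from below and $N^{-1/4}$ from above, up to logarithms of $M$ and $N$. We expect the lower bound to be closer to the truth, but have no proof. Continuous model sets, and guarantees that hold with high probability, are also not covered here.

\end{document}
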